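\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\card}[1]{\left| #1 \right|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\viol}{\mathrm{violation}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand\alld{\texttt{all\-diff\-erent}}
\newcommand\softad{\texttt{soft\_all\-diff\-erent}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\\}

\begin{document}

\mainmatter

\title{An Approximate Counting Algorithm for the \\
Soft Alldifferent Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a fully polynomial randomized approximation scheme
(FPRAS) for the number of solutions of the soft \alld\ constraint: the
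assignments, from arbitrary finite domains, in which at most $z$ pairs of
variables are equal. The bound $z$ is not relaxed. The main step shows
that this number is within a factor $4m$ of its Chernoff bound, where $m$
is the total size of the domains. Both results allow arbitrary integer
unary costs, and any violation measure that sums integer functions of the
value counts with second differences $0$ or $1$. They extend to the bases
of a matroid, with a larger polynomial factor. If an equal pair costs two
instead of one, an FPRAS that allows unary costs would also give an FPRAS
for counting exact matchings in bipartite graphs.
\end{abstract}

\section{Introduction}
A soft constraint replaces a requirement that may be impossible to meet
by a bound on how far it is violated. For the \alld\ constraint on $n$
variables, Petit, R\'egin and Bessi\`ere \cite{petit01} proposed to bound
the number of pairs of equal variables by $z$. Van Hoeve \cite{hoeve04}
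made this constraint hyper-arc consistent in $O(nm)$ time, where $m$ is
the total size of the domains. His algorithm uses a flow network in which
successive uses of a value cost $0,1,2,\dots$.

Hyper-arc consistency tells us whether a value occurs in some solution,
but it does not distinguish one solution from exponentially many. For a
soft constraint this is a serious limitation. As soon as $z$ exceeds the
minimum violation by $n-1$, every value occurs in a solution.
Counting-based search \cite{pqz12,pesant16} therefore asks a constraint
\emph{how many} of its solutions use each value. For the hard \alld\
constraint this problem is \#P-hard \cite{valiant79}, and it has a fully
polynomial randomized approximation scheme (FPRAS) by the theorem of
Jerrum, Sinclair and Vigoda \cite{jsv04} on the permanent. To our
knowledge, no such scheme has been given for the soft constraint.

The strongest related result is the recent FPRAS for the common bases of
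two matroids \cite{openai26,chenliu26}. It covers the other violation
measure of \cite{petit01}, the number of variables that must change
their value. A bound on the number of equal pairs, however, is not a
matroid constraint. Markov chain methods naturally treat a different
quantity, the sum $Z(\lambda)$ of $\lambda^{\viol}$ over all assignments.
For $0<\lambda\le1$ it gives the Chernoff bound $\lambda^{-z}Z(\lambda)$
on the number of solutions. For general cost functions, even the best
such bound can be too large by an exponential factor.

In this paper we show that for the soft \alld\ constraint the best
Chernoff bound is too large by a factor of at most $4m$, for all domains
and all integers $z$. From this we obtain an FPRAS and an almost uniform
sampler. The results hold for every constraint
\begin{equation}\label{eq:general}
\sum_{i=1}^n w(i,x_i)+\sum_{d} g_d\bigl(\card{\{i \mid x_i=d\}}\bigr)\le z
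\end{equation}
with integer data, given in binary, in which all second differences of
the functions $g_d$ are $0$ or $1$. This class contains both the counting
of bipartite perfect matchings \cite{jsv04} and the counting of knapsack
solutions \cite{ms04,dyer03}. The results also hold when the assignments
are replaced by the bases of a matroid of rank $n$ on $m$ elements, with
$4nm$ in place of $4m$. Only the algorithm for this last extension relies
on the preprints \cite{openai26,chenliu26}.

The proof rests on a cancellation. Give each assignment a probability
proportional to $\lambda^{\viol}$. Because the costs $0,1,2,\dots$ rise
in steps of one, a variance inequality for this distribution loses only
one factor $\lambda$. Because a non-solution has violation at least
$z+1$, we gain this factor back. We prove the variance inequality by the
discrete Bochner method of Boudou, Caputo, Dai Pra and Posta
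\cite{bcdp06}, which Chen, Guo, Vigoda and Yang \cite{cgvy26} have applied
to assignments in order to approximate the permanent. Exponential
weighting is classical for independent variables; see \cite{cmmz26} for a
recent use in counting knapsack solutions.

We proceed as follows. Section~\ref{sc:prel} defines the counting
problem. Section~\ref{sc:prob} compares the number of solutions with the
Chernoff bound, and Section~\ref{sc:alg} turns the comparison into an
algorithm. Section~\ref{sc:limit} shows what changes when an equal pair
costs more than one. Section~\ref{sc:concl} discusses related
constraints.

\section{Background}\label{sc:prel}
Let $x_1,\dots,x_n$ be variables with nonempty finite domains
$D_1,\dots,D_n$, given as lists. An assignment is an element $x$ of
$D_1\times\dots\times D_n$.

\begin{definition}[Soft alldifferent \cite{petit01,hoeve04}]
For an assignment $x$, let
\[
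\viol(x)=\card{\{(i,j)\mid i<j,\ x_i=x_j\}}.
\]
The solutions of $\textup{\softad}(x_1,\dots,x_n,z)$ are the assignments
with $\viol(x)\le z$.
\end{definition}
In a solver, $z$ is itself a variable. We treat it as a given integer;
the counts for its different values can be added.

\begin{definition}[FPRAS]
An FPRAS for a nonnegative function $F$ is a randomized algorithm that,
given an input and $\varepsilon\in(0,1)$, returns a number between
$(1-\varepsilon)F$ and $(1+\varepsilon)F$ with probability at least
$3/4$, in time polynomial in the input size and $1/\varepsilon$.
\end{definition}
Taking the median of $O(\log(1/\delta))$ runs lowers the failure
probability to $\delta$.

\begin{example}\label{ex:triangle}
Let $D_i=\{1,\dots,i\}$. Exactly one assignment has violation $0$. In an
assignment with violation $1$, exactly one variable $x_j$ repeats an
earlier value. The variables before $x_j$ have one choice each, $x_j$ has
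$j-1$ choices, and the later variables have two choices each. So there
are $\sum_{j=2}^n (j-1)2^{n-j}=2^n-n-1$ such assignments. Lowering $z$ by
one can thus remove all but an exponentially small fraction of the
solutions.
\end{example}

Our arguments use only the exchange properties of assignments, so we
state them for matroids. We refer to \cite{lex2003} for matroids and
matroid intersection. We write $S+e$ for $S\cup\{e\}$ and $S-e$ for
$S\setminus\{e\}$.

\begin{definition}[Instance]\label{def:instance}
An instance consists of a matroid $\cM$ of rank $n\ge1$ on a set $E$ of
$m$ elements, a map $\val$ from $E$ onto a set $D$ of values, weights
$w:E\to\mathbb{Z}$, and functions $g_d:\{0,\dots,n\}\to\mathbb{Z}$ for
$d\in D$ such that
\begin{equation}\label{eq:unit}
g_d(k)-2g_d(k-1)+g_d(k-2)\in\{0,1\}\qquad\text{for } 2\le k\le n.
\end{equation}
It is an assignment instance if $E=\{(i,d)\mid d\in D_i\}$,
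$\val(i,d)=d$, and the bases are the sets with exactly one element
$(i,d)$ for each $i$.
\end{definition}
Numbers are given in binary, and a general matroid by an independence
oracle.

The load of a set $S\subseteq E$ is the vector $\ell(S)$ with
$\ell_d(S)=\card{\{e\in S\mid \val(e)=d\}}$. Put
$G(\ell)=\sum_d g_d(\ell_d)$, and write $G(S)=G(\ell(S))$ when
$\card{S}\le n$. Let $\cB$ be the set of bases, and define
\[
\cost(B)=w(B)+G(B),\qquad F(z)=\card{\{B\in\cB\mid \cost(B)\le z\}},
\]
where $w(B)=\sum_{e\in B}w(e)$. The bases counted by $F(z)$ are the
solutions. For an assignment instance they are the solutions of
(\ref{eq:general}).

\begin{example}\label{ex:list}
The following problems are instances. All but the last are assignment
instances.
\begin{itemize}
\item[$(i)$] The \softad\ constraint has $w=0$ and $g_d(k)=\binom{k}{2}$.
A nonzero $w$ adds unary costs.
\item[$(ii)$] The value-based soft global cardinality constraint
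\cite{hpr06} has $g_d(k)=\max\{0,k-u_d,l_d-k\}$. This satisfies
(\ref{eq:unit}) if the integer bounds satisfy $l_d<u_d$.
\item[$(iii)$] A knapsack constraint has $g_d=0$.
\item[$(iv)$] We can bound the Euclidean distance from the load to an
integer vector $t$, since
\[
\sum_d(\ell_d-t_d)^2=2\sum_d\left(\binom{\ell_d}{2}-t_d\ell_d\right)
+n+\sum_d t_d^2 .
\]
In particular, let each cell of a $0/1$ matrix be a variable that chooses
its row (entry $1$) or its column (entry $0$). The solutions are then the
matrices whose margins lie in a given Euclidean ball with integer centre.
\item[$(v)$] A graphic matroid with $g_d(k)=\binom{k}{2}$ and $w=0$ gives
the spanning trees of an edge-coloured graph that have at most $z$ pairs
of equally coloured edges.
\end{itemize}
\end{example}

Two bases are adjacent if they share exactly $n-1$ elements. Any two
bases are joined by a sequence of adjacent bases. We put $\nu=m$ for an
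assignment instance and $\nu=nm$ otherwise. Then each base is adjacent to
at most $\nu$ bases.

\section{Probabilistic Analysis}\label{sc:prob}
For $0<\lambda\le1$, the Gibbs distribution of an instance is
\[
\pi_\lambda(B)=\frac{\lambda^{\cost(B)}}{Z(\lambda)},\qquad
Z(\lambda)=\sum_{B\in\cB}\lambda^{\cost(B)} .
\]
We first bound the variance of a function under $\pi_\lambda$ by its
changes between adjacent bases. We then apply this bound to the indicator
function of the solutions.

\subsection{A variance inequality}\label{ssc:var}
Fix $\lambda$, and write $\pi=\pi_\lambda$ and $Z=Z(\lambda)$.
Expectations and variances refer to a random base $B$ with distribution
$\pi$.

Let $\varphi:\cB\to\reals$. For an independent set $I$ of size $n-1$, and
for $e\in B\in\cB$, define
\[
\bar\varphi(I)=
\frac{\sum_{B'\in\cB,\,B'\supset I}\lambda^{w(B')}\varphi(B')}
     {\sum_{B'\in\cB,\,B'\supset I}\lambda^{w(B')}},\qquad
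\nabla_e\varphi(B)=\varphi(B)-\bar\varphi(B-e).
\]
Note that the average $\bar\varphi$ ignores $G$. For distinct $e,e'\in B$
put
\[
r_e(B)=\lambda^{G(B-e)-G(B)},\qquad
r_{ee'}(B)=\lambda^{G(B-e-e')-G(B)} .
\]
These factors are chosen so that
\begin{equation}\label{eq:rates}
\pi(B)\,r_e(B)=\frac{\lambda^{w(B)+G(B-e)}}{Z},\qquad
\pi(B)\,r_{ee'}(B)=\frac{\lambda^{w(B)+G(B-e-e')}}{Z}.
\end{equation}
We omit the argument $B$ when it is clear. Sums over $e\ne e'$ run over
ordered pairs of elements of $B$.

\begin{lemma}\label{lem:cross}
For every $\varphi:\cB\to\reals$ we have
$\Ex\sum_{e\ne e'} r_{ee'}\,\nabla_e\varphi\,\nabla_{e'}\varphi\ge0$.
\end{lemma}
\begin{proof}
For $n=1$ the sum is empty. Otherwise, group the terms by the independent
set $J=B-e-e'$, and fix $J$. In the rest of the proof, $e$ and $e'$ range
over the non-loops of the rank-two matroid $\cM/J$. Put
$v_e=\lambda^{w(e)}$ and $a_e=\bar\varphi(J+e)$. If $J+e+e'$ is a base,
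put $H_{ee'}=v_ev_{e'}$ and $\varphi_{ee'}=\varphi(J+e+e')$. Otherwise put
$H_{ee'}=0$ and omit the corresponding terms below. By (\ref{eq:rates}),
the contribution of $J$ is a positive multiple of
\[
Q=\sum_{e,e'}H_{ee'}(\varphi_{ee'}-a_e)(\varphi_{ee'}-a_{e'}).
\]
Adding a constant to $\varphi$ does not change $Q$, so we may assume
$\sum_e v_ea_e=0$. Two elements form a base of $\cM/J$ if and only if
they lie in different parallel classes. Hence, with $C$ ranging over
these classes,
\[
a^{\top}Ha=\Bigl(\sum_e v_ea_e\Bigr)^2
-\sum_C\Bigl(\sum_{e\in C}v_ea_e\Bigr)^2\le0 .
\]
Put $\rho_{ee'}=\varphi_{ee'}-a_e-a_{e'}$. The definition of $a_e$ gives
$\sum_{e'}H_{ee'}(\varphi_{ee'}-a_e)=0$ for each $e$. Therefore
$\sum_{e,e'}H_{ee'}\rho_{ee'}a_e=-a^{\top}Ha$, and by symmetry the same
holds with $a_{e'}$ in place of $a_e$. It follows that
\[
Q=\sum_{e,e'}H_{ee'}(\rho_{ee'}+a_{e'})(\rho_{ee'}+a_e)
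=\sum_{e,e'}H_{ee'}\rho_{ee'}^2-a^{\top}Ha\ge0 .
\]
\end{proof}

The next proof uses an operator $L$ which, for assignments, is
essentially the generator of the resampling dynamics in \cite{cgvy26}.
Its last step is the duality argument familiar from proofs of the
Brascamp--Lieb variance inequality. What we need later is the exact power
of $\lambda$ in the conclusion.

\begin{theorem}\label{thm:var}
Consider an instance and $0<\lambda\le1$. Let $f:\cB\to\reals$, and let
$h$ be any real function on the independent sets of size $n-1$. Then
\[
\lambda\,\Var(f)\le\Ex\sum_{e\in B}\bigl(f(B)-h(B-e)\bigr)^2 .
\]
\end{theorem}
\begin{proof}
Define $L\varphi(B)=\sum_{e\in B}r_e(B)\nabla_e\varphi(B)$. Grouping terms
by $I=B-e$ and using (\ref{eq:rates}), we find
\[
\Ex\sum_{e\in B}h(B-e)\,r_e\nabla_e\varphi
=\sum_I h(I)\frac{\lambda^{G(I)}}{Z}
\sum_{B\supset I}\lambda^{w(B)}\bigl(\varphi(B)-\bar\varphi(I)\bigr)=0 .
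\]
So, for all $f$, $h$ and $\varphi$,
\begin{equation}\label{eq:parts}
\Ex[f\cdot L\varphi]
=\Ex\sum_{e\in B}\bigl(f(B)-h(B-e)\bigr)\,r_e\nabla_e\varphi .
\end{equation}
The choice $h=\bar f$ gives
$\Ex[f\cdot L\varphi]=\Ex\sum_e r_e\nabla_ef\,\nabla_e\varphi$. Thus $L$ is
self-adjoint with respect to $\pi$. Taking also $f=\varphi$ shows that a
function in the kernel of $L$ takes equal values on adjacent bases. So
the kernel consists of the constants, and the range of $L$ consists of
all functions with mean zero.

Now fix $f$ and $h$, and choose $\varphi$ with $L\varphi=f-\Ex f$. Put
$u_e=r_e\nabla_e\varphi$, so that $L\varphi=\sum_{e\in B}u_e$. Consider one
base $B$, and let $B_d$ be the set of its elements with value $d$. Let
$\kappa_d\in\{0,1\}$ be the second difference (\ref{eq:unit}) at
$k=\card{B_d}$, with $\kappa_d=0$ if $\card{B_d}<2$. If $e$ and $e'$ have
different values, then $r_{ee'}=r_er_{e'}$. If both have value $d$, then
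$r_{ee'}=\lambda^{\kappa_d}r_er_{e'}$. Hence
\begin{align*}
(L\varphi)^2-\sum_{e\ne e'}r_{ee'}\nabla_e\varphi\,\nabla_{e'}\varphi
&=\sum_d\Bigl[(1-\lambda^{\kappa_d})\Bigl(\sum_{e\in B_d}u_e\Bigr)^2
+\lambda^{\kappa_d}\sum_{e\in B_d}u_e^2\Bigr]\\
&\ge\lambda\sum_{e\in B}u_e^2 .
\end{align*}
Taking expectations and applying Lemma~\ref{lem:cross} gives
\[
\lambda\,\Ex\sum_{e\in B}u_e^2\le\Ex[(L\varphi)^2]=\Var(f).
\]
The left-hand side of (\ref{eq:parts}) also equals $\Var(f)$. By the
Cauchy--Schwarz inequality,
\[
\Var(f)^2\le
\Bigl(\Ex\sum_{e\in B}\bigl(f(B)-h(B-e)\bigr)^2\Bigr)\cdot
\frac{\Var(f)}{\lambda},
\]
which implies the theorem.
\end{proof}

\subsection{From the Gibbs distribution to the number of solutions}
The Chernoff bound on $F(z)$ is
\[
U(z)=\inf_{0<\lambda\le1}\lambda^{-z}Z(\lambda).
\]

\begin{theorem}\label{thm:chernoff}
For every instance and every integer $z$,
\[
F(z)\le U(z)\le4\nu F(z).
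\]
If $F(z)>0$, then $\lambda^{-z}Z(\lambda)\le4\nu F(z)$ for some
$\lambda\in[2^{-m},1]$.
\end{theorem}
\begin{proof}
Each solution contributes at least $1$ to $\lambda^{-z}Z(\lambda)$, so
$F(z)\le U(z)$. If $F(z)=0$, then letting $\lambda\to0$ shows that
$U(z)=0$. Assume from now on that $F(z)>0$.

Let $f$ be the indicator function of the solutions, and let $p(\lambda)$
be its mean under $\pi_\lambda$. Put $h(I)=1$ if $I$ is contained in a
solution, and $h(I)=0$ otherwise. Suppose that $f(B)\ne h(B-e)$. Then $B$
is not a solution, and $B-e$ is contained in a solution $B'$ adjacent to
$B$. The pair $(B',B)$ determines $e$, so there are at most $\nu F(z)$
such pairs $(B,e)$. Each has $\cost(B)\ge z+1$, because costs are
integers. Theorem~\ref{thm:var} therefore gives
\[
\lambda\,p(\lambda)\bigl(1-p(\lambda)\bigr)
\le\nu F(z)\frac{\lambda^{z+1}}{Z(\lambda)} .
\]
One factor $\lambda$ cancels, and we obtain
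\begin{equation}\label{eq:cancel}
p(\lambda)\bigl(1-p(\lambda)\bigr)\,\lambda^{-z}Z(\lambda)\le\nu F(z).
\end{equation}

If $p(1)\ge1/2$, then $Z(1)\le2F(z)$ and we take $\lambda=1$. Suppose that
$p(1)<1/2$. The solutions contribute at least $\lambda^z$ to
$Z(\lambda)$, and the other bases contribute less than
$2^m\lambda^{z+1}$. So $p(2^{-m})>1/2$. By continuity $p(\lambda)=1/2$ for
some $\lambda\in[2^{-m},1]$, and (\ref{eq:cancel}) completes the proof.
\end{proof}

The function $\log U$ is an infimum of affine functions of $z$. Hence the
number of solutions is log-concave in the bound, up to a polynomial
factor: for all integers $z$ and $k$,
\[
F(z-k)F(z+k)\le U(z)^2\le16\nu^2F(z)^2 .
\]

\section{The Counting Algorithm}\label{sc:alg}
Draw $B$ from $\pi_\lambda$ and, if it is a solution, accept it with
probability $\lambda^{z-\cost(B)}$. Every solution is then produced with
the same probability $\lambda^z/Z(\lambda)$. By
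Theorem~\ref{thm:chernoff}, a suitable $\lambda$ makes the total
acceptance probability at least $1/(4\nu)$, provided that a solution
exists. It remains to find such a $\lambda$ and to draw from
$\pi_\lambda$.

We first compute a base $B_0$ of minimum cost, using the parallel arcs of
\cite{hoeve04}. Replace each element $e$ of value $d$ by parallel copies
$(e,1),\dots,(e,n)$, and give $(e,k)$ the weight $w(e)+g_d(k)-g_d(k-1)$.
For each pair $(d,k)$, allow at most one copy $(e,k)$ with $\val(e)=d$. A
lightest base under this restriction is found in polynomial time by
weighted matroid intersection. Since each $g_d$ is convex, the smallest
indices $k$ are the cheapest, so this base gives a base $B_0$ of $\cM$ of
minimum cost. We have $F(z)>0$ if and only if $\cost(B_0)\le z$.
Moreover, $\pi_\lambda(B_0)\ge2^{-m}$ for all $\lambda$.

Next we list candidates for $\lambda=\exp(-\beta)$. Let
$\Delta=1+|z|+\sum_e|w(e)|+\sum_d\max_k|g_d(k)|$, and put
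\[
\Gamma=\{0\}\cup
\bigl\{(1+1/m)^j/\Delta \;\big|\; j=0,1,2,\dots,\
(1+1/m)^j\le m\Delta\bigr\}.
\]
This set consists of polynomially many rationals of polynomial size.

\begin{lemma}\label{lem:grid}
If $F(z)>0$, then $\lambda^{-z}Z(\lambda)\le12\nu F(z)$ for some
$\lambda=\exp(-\beta)$ with $\beta\in\Gamma$.
\end{lemma}
\begin{proof}
Put $Y(\beta)=\sum_B\exp(\beta(z-\cost(B)))$. By
Theorem~\ref{thm:chernoff} there is a $\beta^\star\in[0,m]$ with
$1\le Y(\beta^\star)\le4\nu F(z)$. If $\beta^\star<1/\Delta$, then
$Y(0)\le3Y(\beta^\star)$, because $|z-\cost(B)|\le\Delta$. Otherwise let
$\beta$ be the largest element of $\Gamma$ that is at most $\beta^\star$,
and put $t=\beta/\beta^\star$. Then $m/(m+1)\le t\le1$. By concavity of
$y\mapsto y^t$, and since $\card{\cB}\le2^m$, we get
$Y(\beta)\le\card{\cB}^{1-t}Y(\beta^\star)^t\le2Y(\beta^\star)$.
\end{proof}

We need not identify the right element of $\Gamma$, because an accepted
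base is a uniform solution for every $\beta$. This gives
Algorithm~\ref{alg:sample}.

\begin{algorithm}[t]
\caption{Almost uniform solution, with error $\varepsilon$}
\label{alg:sample}
\begin{algorithmic}
  \STATE{compute a minimum-cost base $B_0$}
  \IF{$\cost(B_0)>z$}
    \STATE{return {\sc No solution}}
  \ENDIF
  \FOR{$R=\lceil12\nu\card{\Gamma}\ln(2/\varepsilon)\rceil$ rounds}
    \STATE{choose $\beta\in\Gamma$ uniformly and set $\lambda=\exp(-\beta)$}
    \STATE{draw $B$ from $\pi_\lambda$}
    \IF{$\cost(B)\le z$}
      \STATE{return $B$ with probability $\lambda^{z-\cost(B)}$}
    \ENDIF
  \ENDFOR
  \STATE{return $B_0$}
\end{algorithmic}
\end{algorithm}

A naive way to draw from $\pi_\lambda$ is the down-up walk. For a
distribution $\sigma$ on sets of size $n$, a step of this walk removes a
uniformly chosen element. It then picks a set of size $n$ containing the
remainder, with probability proportional to $\sigma$. For assignments,
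this resamples one variable. Theorem~\ref{thm:var}, with $h(I)$ the
$\pi_\lambda$-average of $f$ over the bases containing $I$, says that the
walk for $\pi_\lambda$ has spectral gap at least $\lambda/n$. This
suffices when $1/\lambda$ is polynomially bounded. In
Example~\ref{ex:triangle} with $z=0$, however, the acceptance probability
is at most $1/(1+(2^n-n-1)\lambda)$, so $\lambda$ must be exponentially
small.

To handle every $\lambda$, we first draw the load and then a base with
that load. A down-up walk that calls a counting algorithm in each step
was used in a similar way in \cite{aasv21}. We need the following known
results.

\begin{theorem}\label{thm:known}
$(i)$ There is an FPRAS for the permanent of a nonnegative integer matrix
\textup{\cite{jsv04}}.
$(ii)$ There is an FPRAS for the number of common bases of two matroids
of the same rank, given by independence oracles
\textup{\cite{openai26,chenliu26}}.
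\end{theorem}

A homogeneous polynomial of degree $n$ with nonnegative coefficients is
Lorentzian if its support is M-convex and each of its partial derivatives
of order $n-2$ has a Hessian with at most one positive eigenvalue
\cite[Theorem 2.25]{bh20}. We apply this criterion only to a polynomial
whose support is already known to be M-convex. The polarization of a
polynomial of degree $n$ replaces each power $y_d^k$ by the $k$th
elementary symmetric polynomial in $y_{d,1},\dots,y_{d,n}$, divided by
$\binom{n}{k}$.

\begin{theorem}\label{thm:lorentz}
$(i)$ For every matroid, $\sum_{B\in\cB}\prod_{e\in B}y_e$ is Lorentzian.
Nonnegative linear substitutions and polarization preserve the Lorentzian
property \textup{\cite[Theorems 3.10 and 2.10, Section 3.1]{bh20}}.
$(ii)$ Let $\sigma$ be a distribution on sets of size $n$ such that
$\sum_S\sigma(S)\prod_{s\in S}y_s$ is Lorentzian, and let
$\sigma(S_0)>0$. After $\lceil n\ln(1/(\eta\,\sigma(S_0)))\rceil$ steps
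from $S_0$, the down-up walk is within total variation distance $\eta$ of
$\sigma$ \textup{(\cite[Theorem 1.1]{alov19} with
\cite[Theorem 2.30]{bh20})}.
\end{theorem}

In the next two lemmas, $\lambda=\exp(-\beta)$ for a rational
$\beta\ge0$, and $\eta\in(0,1)$. Polynomial time means polynomial in the
size of the instance, the size of $\beta$, and $1/\eta$. For a
nonnegative integer vector $\ell$ with sum $n$, put
\[
P(\ell)=\sum_{B\in\cB,\ \ell(B)=\ell}\lambda^{w(B)} .
\]

\begin{lemma}\label{lem:load}
We can decide in polynomial time whether $P(\ell)>0$. If so, we can do
the following in randomized polynomial time:
\begin{itemize}
\item[$(i)$] find an integer $c$ and a rational $q$ such that, with
probability at least $1-\eta$, the number $\lambda^cq$ approximates
$P(\ell)$ with relative error at most $\eta$;
\item[$(ii)$] draw from $\pi_\lambda$ conditioned on the load $\ell$,
within total variation distance $\eta$.
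\end{itemize}
\end{lemma}
\begin{proof}
Let $\cN$ be the partition matroid that allows $\ell_d$ elements of each
value $d$. The bases with load $\ell$ are the common independent sets of
size $n$ of $\cM$ and $\cN$, so matroid intersection decides whether one
exists. Assume that it does; then these sets are the common bases. It is
enough to achieve errors $O(\eta)$.

\emph{Reduction to weights of polynomial size.}
Frank's algorithm \cite{frank81} finds, in polynomial time, a common base
$B^\star$ and a splitting $w=w_1+w_2$ such that $B^\star$ is a
$w_1$-lightest base of $\cM$ and a $w_2$-lightest base of $\cN$. Consider
any matroid with rank function $\mathrm{rk}$, and a weight function $b$
with distinct values $b_1<\dots<b_s$. Put $E_j=\{e\mid b(e)\le b_j\}$. By
the greedy algorithm, the weight of a base $B$ exceeds the minimum by
\begin{equation}\label{eq:gaps}
\sum_{j<s}(b_{j+1}-b_j)\bigl(\mathrm{rk}(E_j)-\card{B\cap E_j}\bigr).
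\end{equation}
The second factor of each term is a nonnegative integer.

Let $K=m+\lceil\log_2(1/\eta)\rceil$. In each of $\beta w_1$ and
$\beta w_2$, shrink every gap $b_{j+1}-b_j>K$ to $K$, and shift the
smallest value to $0$. Let $w'$ be the sum of the two resulting
functions, so that $0\le w'\le2mK$. By (\ref{eq:gaps}), for every common
base $B$ the numbers
\[
\beta w(B)-\beta w(B^\star)\qquad\text{and}\qquad w'(B)-w'(B^\star)
\]
are either equal or both at least $K$. If $B^\star$ is given weight $1$,
the bases of the second kind have total exponential weight at most
$2^m\exp(-K)\le\eta$ in either case. Finally, round each $\exp(-w'(e))$,
with relative error $\eta/m$, to a fraction $W_e/W$ of positive integers
of polynomial size, where $W$ does not depend on $e$. Up to errors
$O(\eta)$, and with $c=w(B^\star)$, it now suffices to count and sample
the common bases with weights $\prod_{e\in B}W_e$.

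\emph{Counting for an assignment instance.}
Form the $n\times n$ matrix with one row for each variable and $\ell_d$
columns for each value $d$. Its entries are $W_{(i,d)}$ if $d\in D_i$,
and $0$ otherwise. Its permanent is $\prod_d\ell_d!$ times the required
sum, so Theorem~\ref{thm:known}$(i)$ applies.

\emph{Counting for a general matroid.}
We remove the weights and apply Theorem~\ref{thm:known}$(ii)$. For each
$e\in E$, use the binary expansion of $W_e$ to build an acyclic directed
graph of polynomial size with exactly $W_e$ paths from a source $s_e$ to
a sink $t_e\ne s_e$. Add a loop at every vertex except $t_e$. The new
ground set consists of all these arcs and loops, together with two copies
$e',e''$ of each $e\in E$. The first matroid is the direct sum of $\cM$
on the copies $e'$, the dual of $\cN$ on the copies $e''$, and the
partition matroid that chooses one arc or loop leaving each vertex other
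than the $t_e$. The second matroid chooses one element entering each
vertex, where $e'$ enters $s_e$ and $e''$ enters $t_e$. Both ranks equal
the total number of vertices.

By counting the vertices in the graph of $e$, we see that a common base
contains exactly one of $e'$ and $e''$. The chosen copies $e'$ therefore
form a common base of $\cM$ and $\cN$. If $e''$ is chosen, only loops can
be used in the graph of $e$. If $e'$ is chosen, we must use an $s_e$--$t_e$
path and the loops at all other vertices, which gives $W_e$
possibilities. So the number of new common bases is the required sum.

\emph{Sampling.}
Deleting or contracting an element gives a counting problem of the same
kind. We can therefore decide the elements one at a time, estimating each
conditional probability with error $O(\eta/m)$ as in \cite{jvv86}. This
proves $(ii)$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
We can draw from $\pi_\lambda$, within total variation distance $\eta$,
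in randomized polynomial time.
\end{lemma}
\begin{proof}
Consider the polynomials
\[
A(y)=\sum_\ell P(\ell)\,y^\ell,\qquad
A^\star(y)=\sum_\ell P(\ell)\lambda^{G(\ell)}\,y^\ell
\]
in variables $y_d$, $d\in D$. The polynomial $A$ arises from
$\sum_B\prod_{e\in B}y_e$ by substituting $\lambda^{w(e)}y_{\val(e)}$ for
$y_e$. So it is Lorentzian by Theorem~\ref{thm:lorentz}$(i)$.

We show that $A^\star$ is Lorentzian too. It has the same support as $A$.
Let $\alpha$ be a nonnegative integer vector with sum $n-2$, and let $H$
and $H^\star$ be the Hessians of $\partial^\alpha A$ and
$\partial^\alpha A^\star$. Put
$\tau_d=\lambda^{g_d(\alpha_d+1)-g_d(\alpha_d)}$. Then
\[
H^\star_{cd}=\lambda^{G(\alpha)}\tau_c\tau_dH_{cd}\quad(c\ne d),\qquad
H^\star_{dd}\le\lambda^{G(\alpha)}\tau_d^2H_{dd},
\]
where the inequality uses the convexity of $g_d$. Thus $H^\star$ is a
matrix congruent to $H$ minus a nonnegative diagonal matrix. It has at
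most one positive eigenvalue, as required.

For a subset $S$ of $D\times\{1,\dots,n\}$ of size $n$, let $\ell_d$ be
the number of its elements with first coordinate $d$, and put
\[
\sigma(S)=\frac{P(\ell)\lambda^{G(\ell)}}
{Z(\lambda)\prod_d\binom{n}{\ell_d}} .
\]
Under $\sigma$, the vector $\ell$ is distributed as the load under
$\pi_\lambda$. The generating polynomial of $\sigma$ is the polarization
of $A^\star/Z(\lambda)$, and hence is Lorentzian. A set $S_0$ with
$\ell=\ell(B_0)$ has $\sigma(S_0)\ge2^{-m}n^{-n}$. By
Theorem~\ref{thm:lorentz}$(ii)$, a polynomial number $t$ of down-up steps
from $S_0$ gives distance at most $\eta/3$ from $\sigma$.

One step needs the ratios between at most $nm$ values of $\sigma$. By
Lemma~\ref{lem:load}$(i)$ we can simulate it within distance
$\eta/(3t)$. The powers of $\lambda$ cause no difficulty here: we divide
by the largest one and compute the others with small additive error.
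Finally we draw a base with the resulting load by
Lemma~\ref{lem:load}$(ii)$, within distance $\eta/3$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For the instances of Definition~\ref{def:instance} and integers $z$,
there is an FPRAS for $F(z)$. If $F(z)>0$, a solution can be drawn within
total variation distance $\varepsilon$ of the uniform distribution, in
time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
The base $B_0$ decides whether $F(z)=0$, so assume $F(z)>0$. Suppose first
that all random choices in Algorithm~\ref{alg:sample} are exact. In each
round, all solutions are equally likely to be returned. By
Lemma~\ref{lem:grid}, a round returns a solution with probability at
least $1/(12\nu\card{\Gamma})$. So all $R$ rounds fail with probability at
most $\varepsilon/2$. By Lemma~\ref{lem:gibbs}, each round can be
simulated in polynomial time within distance $\varepsilon/(2R)$. This
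proves the second statement.

For counting we use self-reducibility. Remove the loops of $\cM$, and let
$e$ be an element that is not a coloop; if there is none, there is only
one base. The solutions that avoid $e$ are the solutions for
$\cM\setminus e$. The solutions that contain $e$ correspond to the
solutions for $\cM/e$, with the bound $z-w(e)$ and with $g_{\val(e)}(k)$
replaced by $g_{\val(e)}(k+1)$. Both operations preserve
(\ref{eq:unit}). After removing loops, they also preserve assignment
instances, and rank $0$ is trivial. The reduction of Jerrum, Valiant and
Vazirani \cite{jvv86} now applies. We estimate by sampling the fractions
of solutions in the two cases, continue with the case whose estimate is
larger, and multiply the reciprocals of these at most $m$ estimates.
Additive error $O(\varepsilon/m)$ in each estimate gives relative error
$\varepsilon$ in $F(z)$.
\end{proof}

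For assignment instances, Theorem~\ref{thm:known}$(ii)$ was not used.
Applying Theorem~\ref{thm:main} to Example~\ref{ex:list}$(i)$, and then
again with $D_i$ replaced by $\{d\}$, gives a quantitative form of
hyper-arc consistency.

\begin{corollary}
There is an FPRAS for the number of solutions of
$\textup{\softad}(x_1,\dots,x_n,z)$. For each $i$ and $d\in D_i$, there is
also an FPRAS for the number of solutions with $x_i=d$.
\end{corollary}

\section{Heavier Penalties}\label{sc:limit}
Optimization by flows needs only that the functions $g_d$ are convex. Our
results also need the upper bound in (\ref{eq:unit}). Indeed, take
Example~\ref{ex:triangle} with cost $2\cdot\viol(x)$ and $z=1$. There is
one solution, whereas
\[
\lambda^{-1}Z(\lambda)\ge\lambda^{-1}+(2^n-n-1)\lambda
\ge2\sqrt{2^n-n-1}
\]
for all $\lambda$. So Theorem~\ref{thm:chernoff} fails for second
differences equal to $2$.

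In this example we could divide the cost by two. With unary costs we
cannot, and the problem then contains the counting version of the exact
matching problem \cite{py82}, for which we know of no FPRAS.

\begin{theorem}\label{thm:exact}
Let $\kappa\ge2$ be an integer. Suppose that there is an FPRAS for the
number of assignments with
\[
\sum_i w(i,x_i)+\kappa\cdot\viol(x)\le z,
\]
where all $w(i,d)\in\{0,1\}$. Then there is an FPRAS for the number of
perfect matchings with exactly $k$ red edges in a simple bipartite graph
with red and blue edges.
\end{theorem}
\begin{proof}
Let the graph have $N$ vertices on each side, and let $M_j$ be the number
of its perfect matchings with $j$ red edges. The vertices on one side
become variables, and those on the other side become values. A blue edge
$(i,d)$ puts $d$ in the domain of $i$.

Each red edge $(i,d)$ is replaced by a gadget of $T$ layers with two
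nodes each, where $T$ is even. Every node is both a variable and a value.
The domain of a node consists of the node itself and the two nodes of the
next layer; in layer $T$ it consists of the node itself and $d$. We add
the two nodes of layer $1$ to the domain of $i$. A node \emph{moves} if
it is not assigned to itself. A move from layer $T/2$ has weight $1$, and
all other weights are $0$. We set $z=k$, and let $F$ be the number of
solutions.

There are $n\le N+2TN^2$ variables and equally many values. Hence
\[
s(x):=\sum_d(\ell_d-1)^2=2\cdot\viol(x),
\]
where $\ell$ is the load of $x$. If $s(x)=0$, then each gadget is in one
of two situations. Either $i$ does not choose it and no node moves, or
$i$ chooses it and exactly one node of each layer moves, the last one to
$d$. So a perfect matching with $j$ red edges corresponds to $2^{Tj}$
assignments with $s(x)=0$, all of weight $j$. These assignments contribute
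$\sum_{j\le k}M_j2^{Tj}$ to $F$.

Next we bound the number of solutions with $s(x)=s\ge1$. Since
$\sum_d|\ell_d-1|\le s$, there are at most $(2n+1)^s$ possible loads.
There are at most $(2N)^N$ choices for the original variables. Fix the
load and these choices. In a gadget, let $a_j$ be the number of moving
nodes in layer $j$, and let $a_0\in\{0,1\}$ indicate whether $i$ chooses
the gadget. Then
\[
a_j=a_{j-1}-\sum_{v\text{ in layer }j}(\ell_v-1),
\]
so all $a_j$ are determined. The term of a node $v$ occurs in
$a_j-a_{T/2}$ for at most $T/2$ indices $j\in\{1,\dots,T\}$. Therefore
\[
\sum_{j=1}^Ta_j\le T\,a_{T/2}+\frac T2\sum_{v\text{ in the gadget}}|\ell_v-1| .
\]
The sum of $a_{T/2}$ over all gadgets is the weight of $x$. For a
solution this is at most $k-s$, because $\kappa\ge2$. So the total number
of moving nodes is at most $T(k-s)+Ts/2=Tk-Ts/2$. Now decide the layers
in order. The load and the earlier decisions determine which nodes of the
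current layer move, and each moving node has at most two choices. This
leaves at most $2^{Tk-Ts/2}$ solutions.

Altogether we obtain
\[
0\le2^{-Tk}F-M_k\le
N!\,2^{-T}+(2N)^N\sum_{s\ge1}\bigl((2n+1)2^{-T/2}\bigr)^s .
\]
For a suitable $T$, polynomial in $N$ and $\log(1/\varepsilon)$, the
right-hand side is at most $\varepsilon/4$. Estimate $2^{-Tk}F$ with
relative error $\varepsilon/4$. Return $0$ if the estimate is below
$1/2$, and return the estimate otherwise. As $M_k$ is an integer, this
approximates $M_k$ with relative error $\varepsilon$.
\end{proof}

\section{Conclusion and Discussion}\label{sc:concl}
We have shown that the solutions of the \softad\ constraint can be
counted approximately, and sampled almost uniformly, in randomized
polynomial time for all domains and all bounds. The filtering algorithm
of \cite{hoeve04} decides which values occur in a solution; our algorithm
estimates in how many solutions each value occurs. The same holds with
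integer unary costs, for every violation measure that satisfies
(\ref{eq:unit}), and over any matroid. The worst-case running time is a
polynomial of high degree, which we have not tried to optimize. When
$\lambda$ is not too small, resampling one variable at a time can replace
the sampler of Lemma~\ref{lem:gibbs}.

It matters that the violation is bounded from above. Maximizing the
number of equal pairs is NP-hard \cite{hmor11}. So, unless
$\mathrm{NP}=\mathrm{RP}$, there is no FPRAS for the assignments with
violation at least $z$, or exactly $z$. The case of the minimum weight
\alld\ constraint is left open. The proof of Theorem~\ref{thm:exact}
applies to it as well, since there only the assignments with $s(x)=0$
remain. An FPRAS for that constraint would therefore count exact
matchings. Its relaxation in which each equal pair costs one unit has an
FPRAS by Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

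\bibitem{aasv21}
Y.~Alimohammadi, N.~Anari, K.~Shiragur, and T.-D.~Vuong.
Fractionally log-concave and sector-stable polynomials: counting planar
matchings and more. In {\em Proc. STOC}, 2021.

\bibitem{alov19}
N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials II: high-dimensional walks and an FPRAS for
counting bases of a matroid. In {\em Proc. STOC}, 2019. arXiv:1811.01816.

\bibitem{bcdp06}
A.-S.~Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta.
Spectral gap estimates for interacting particle systems via a
Bochner-type identity. {\em J. Funct. Anal.}, 232:222--258, 2006.

\bibitem{bh20}
P.~Br\"and\'en and J.~Huh. Lorentzian polynomials.
{\em Ann. of Math.}, 192:821--891, 2020.

\bibitem{cmmz26}
L.~Chen, B.~Ma, Y.~Mao, and G.~Zhang.
Approximately counting knapsack solutions in almost linear time.
arXiv:2611.41067, 2026.

\bibitem{cgvy26}
X.~Chen, H.~Guo, E.~Vigoda, and X.~Yang.
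An $\widetilde O(n^3)$-time FPRAS for the permanent.
arXiv:2609.20717, 2026.

\bibitem{chenliu26}
X.~Chen and K.~Liu.
An FPRAS for counting common bases of two matroids.
arXiv:2610.06724, 2026.

\bibitem{dyer03}
M.~Dyer. Approximate counting by dynamic programming.
In {\em Proc. STOC}, 2003.

\bibitem{frank81}
A.~Frank. A weighted matroid intersection algorithm.
{\em J. Algorithms}, 2:328--336, 1981.

\bibitem{hmor11}
E.~Hebrard, D.~Marx, B.~O'Sullivan, and I.~Razgon.
Soft constraints of difference and equality.
{\em J. Artif. Intell. Res.}, 41:97--130, 2011.

\bibitem{hoeve04}
W.J.~van Hoeve.
A hyper-arc consistency algorithm for the soft alldifferent constraint.
In {\em Proc. CP}, LNCS 3258, 2004.

\bibitem{hpr06}
W.J.~van Hoeve, G.~Pesant, and L.-M.~Rousseau.
On global warming: flow-based soft global constraints.
{\em J. Heuristics}, 12:347--373, 2006.

\bibitem{jsv04}
M.~Jerrum, A.~Sinclair, and E.~Vigoda.
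A polynomial-time approximation algorithm for the permanent of a matrix
with nonnegative entries. {\em J. ACM}, 51:671--697, 2004.

\bibitem{jvv86}
M.~Jerrum, L.~Valiant, and V.~Vazirani.
Random generation of combinatorial structures from a uniform
distribution. {\em Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{ms04}
B.~Morris and A.~Sinclair.
Random walks on truncated cubes and sampling 0-1 knapsack solutions.
{\em SIAM J. Comput.}, 34:195--226, 2004.

\bibitem{openai26}
OpenAI. Approximate counting of common bases of two matroids.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{py82}
C.~Papadimitriou and M.~Yannakakis.
The complexity of restricted spanning tree problems.
{\em J. ACM}, 29:285--309, 1982.

\bibitem{pesant16}
G.~Pesant. Counting-based search for constraint optimization problems.
In {\em Proc. AAAI}, pages 3441--3448, 2016.

\bibitem{pqz12}
G.~Pesant, C.-G.~Quimper, and A.~Zanarini.
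Counting-based search: branching heuristics for constraint satisfaction
problems. {\em J. Artif. Intell. Res.}, 43:173--210, 2012.

\bibitem{petit01}
T.~Petit, J.-C.~R\'egin, and C.~Bessi\`ere.
Specific filtering algorithms for over-constrained problems.
In {\em Proc. CP}, LNCS 2239, 2001.

\bibitem{lex2003}
A.~Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{valiant79}
L.~Valiant. The complexity of computing the permanent.
{\em Theoret. Comput. Sci.}, 8:189--201, 1979.

\end{thebibliography}

\end{document}
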